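# Oracle rates for the correlation pattern of longitudinal data with independent visit times and nonsmooth mean and variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The covariance of sparse longitudinal data is often modelled as a correlation function multiplied by an unknown scale function in each time argument. The usual theory estimates the mean and variance first and needs them to be smooth. We show that this step can be bypassed, whether or not the correlation model is parametric. We assume two independent visit times per subject, bounded fourth moments, a scale function and a design density bounded away from zero and infinity, and a correlation bounded away from zero near the diagonal. The target is the correlation pattern, that is, the correlation normalized to remove a factor that the scale function can absorb. For stationary correlations this factor is one constant.

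Take any estimator for a nondegenerate Gaussian model in which everything except the pattern is known. We construct an estimator that uses a constant multiple of its sample size and whose squared $L^2$ risk is, at every pattern, at most a constant times the sum of its risk and $1/n$. The mean, the scale and the design density are unknown and need only be measurable. For stationary positive definite correlations of Hölder order $\alpha$, the minimax risk for the pattern is of order $n^{-(2\alpha+1)/(2\alpha+2)}$, and is attained without knowing $\alpha$. Recovering the missing constant adds a term of exact order $n^{-8\kappa/(4\kappa+1)}$ when the mean and standard deviation have Hölder order $\kappa$. Independence of the visit times cannot be dropped. The estimators are built from tests and are not computationally practical.

*Keywords:* Correlation structure, difference-based estimation, minimax rate, oracle property, variance function.

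*AMS Subject Classification:* 62G05, 62G20, 62C20.

## 1 Introduction

In a longitudinal study each subject is seen a few times, and the times differ between subjects. No single subject says much about the dependence between repeated measurements, so this dependence must be learned by pooling. The standard procedure fits a mean function, fits a variance function to the residuals, and fits a correlation model to the standardized residuals. Errors in the first two steps are passed on to the third.

Example 5.3 of Fan and Wu (2008) shows how serious this can be. One coefficient of the mean function there is close to a step function, and an otherwise reasonable fit produces badly biased correlation estimates. Their model, introduced by Fan, Huang and Li (2007), reads as follows when the mean depends on time alone:

$$
y(t)=m(t)+\varepsilon(t),\qquad \operatorname{Var}\varepsilon(t)=\sigma^2(t),\qquad \operatorname{corr}\{\varepsilon(s),\varepsilon(t)\}=\rho(s,t). \tag{1}
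$$

Fan and Wu take $\rho$ to be parametric and $\sigma^2$ twice differentiable. They also require the mean to be estimated uniformly at a rate faster than $n^{-1/4}$, which calls for a Hölder exponent above $1/2$. They suggest enlarging the correlation family, for instance by convex combinations, when more flexibility is wanted. Two questions arise. How much regularity of the mean and variance is really needed to learn the correlation? And how does the answer change as the correlation family grows?

We answer both for independent visit times, the design assumed in their theory, under the boundedness conditions of Section 2. Apart from a multiplicative factor, the correlation can be learned with no regularity of the mean or variance, however large the family is. Whatever risk function is achieved by an oracle who knows the nuisance functions in a nondegenerate Gaussian model can also be achieved without knowing them, up to constants and an additive $1/n$ (Theorem 1). This holds although the nuisance functions themselves cannot be estimated with uniform consistency. We then determine the minimax rates for the pattern, the correlation and the covariance when the parametric family is replaced by all stationary correlations of a given Hölder order (Theorems 2 and 3).

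Most nonparametric work treats the covariance as a smooth surface; see Yao, Müller and Wang (2005), Cai and Yuan (2010) and, for recent minimax results, Yan and Yao (2026). A rough variance function makes this surface rough even if the correlation is very simple. Lin and Wang (2022) use the factorization (1) with a smooth variance and a parametric correlation. Hall, Fisher and Hoffmann (1994) and Li et al. (2007) estimate stationary covariance and correlation functions by kernel smoothing. Berger and Holzmann (2024) need no smoothness of the mean when all subjects share one grid, and remark that estimating the mean appears unavoidable with random times. The effect of a rough mean on variance estimation from independent observations is described by Wang et al. (2008), Robins et al. (2008), Shen et al. (2020) and Aronow and Lopatto (2026). The exponent $8\kappa/(4\kappa+1)$ below comes from that literature.

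Our main obstacle is the scale function, because the mean can be removed by a difference between subjects. We use a continuous version of the fact that a positive two-way table is determined by its margins and odds ratios (Mosteller, 1968; Csiszár, 1975). The new step is a stability form of this fact, Lemma 1, in which the margins are compared only in a norm weak enough to be estimated at the root-$n$ rate. The passage from tests to estimators follows Le Cam (1973) and Birgé (2006), with the selection rule of Lepskii (1991).

Section 2 describes the model, Section 3 the estimators, and Section 4 their sampling properties. The results are theoretical, and no numerical study is reported. The conditions are collected in the Appendix, together with the proofs.

## 2 Semiparametric covariance model

We observe $n$ independent, identically distributed subjects over the time domain $[0,1]$. The estimators use two visits $(T_1,Y_1)$ and $(T_2,Y_2)$ of each subject. The times are not sorted; they are independent with an unknown density $f$. We assume that

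$$
E(Y_j\mid T_1,T_2)=m(T_j),\qquad \operatorname{Cov}(Y_1,Y_2\mid T_1,T_2)=v(T_1)v(T_2)\,r(T_1,T_2). \tag{2}
$$

We call $v$ the *scale function* and $r$ the *correlation pattern*. Model (1) has this form with $\rho=\gamma r$ and $v=\gamma^{1/2}\sigma$, where $\gamma$ is a normalizing constant that we call the *level*. Model (2) also allows measurement errors whose variance is an arbitrary bounded function of time.

Fix a number $M\ge100$ and an integer $q\ge1$, both known. The functions $f$ and $v$ take values in $[1/M,M]$, and the conditional fourth moments of the responses are at most $M$. Otherwise $m$, $v$ and $f$ are arbitrary Borel functions.

Divide $[0,1]$ into $q$ intervals of equal length. Put $w(s,t)=q$ if $s$ and $t$ lie in the same interval, and $w(s,t)=0$ otherwise, so that $\int w(s,t)\,dt=1$. The pattern is assumed to belong to

$$
\mathcal K=\{r\text{ symmetric and Borel}:\ |r|\le M,\ \ r\ge 1/M\text{ wherever }w>0\}.
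$$

Thus visits in the same interval are positively correlated. Elsewhere the correlation may vanish or be negative. The assumptions made so far are Conditions (i)–(iii) of the Appendix.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm on $[0,1]$ or $[0,1]^2$, and identify patterns that agree almost everywhere. We also write $(g\otimes g)(s,t)=g(s)g(t)$ and $\chi[u](s)=\int\chi(s,t)u(t)\,dt$. Products of kernels are pointwise.

A factor of the form $g\otimes g$ can be moved between $r$ and $v\otimes v$, so the pattern must be normalized. For $r\in\mathcal K$ define

$$
a_r(s)=\int w(s,t)\log r(s,t)\,dt-\frac12\iint w(s,t)w(s,u)\log r(t,u)\,dt\,du,
$$

$$
r^\circ(s,t)=r(s,t)\exp\{-a_r(s)-a_r(t)\}.
$$

The kernel $r^\circ$ does not change when $r$ is multiplied by $g\otimes g$ with $g>0$. Moreover $|a_r|\le\frac32\log M$, and

$$
\int w(s,t)\log r^\circ(s,t)\,dt=0\quad\text{for every }s. \tag{3}
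$$

A correlation model is any family $\mathcal R\subset\mathcal K$ that satisfies the following identifiability condition.

**[I]** There is a constant $\Lambda$ such that $\|r_0-r_1\|\le\Lambda\|r_0^\circ-r_1^\circ\|$ for all $r_0,r_1\in\mathcal R$.

This condition involves no smoothness. It holds with $\Lambda=1$ for the family of all $r\in\mathcal K$ with $r=r^\circ$. Section 4.2 verifies it for the family of all normalized stationary patterns,

$$
\mathcal R_{\rm st}=\{r\in\mathcal K:\ r(s,t)\text{ depends only on }|s-t|,\ \ \langle w,r\rangle=1\}.
$$

Only when estimating the level $\gamma$ do we use the following analogue of Condition [L] of Fan and Wu (2008).

**[L]** For some $0<\kappa\le1$ and all $s,t$, $\ |m(s)-m(t)|+|\sigma(s)-\sigma(t)|\le M|s-t|^\kappa$.

The Hölder norm of order $\alpha>0$ is the maximum of the sup norms of the derivatives of order at most $j=\lceil\alpha\rceil-1$ and the $(\alpha-j)$-Hölder constant of the $j$th derivative. The letters $c$ and $C$ denote positive constants that depend only on $M,q,\Lambda$ and, where these appear, on the smoothness exponents and the number $J$ of visits.

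## 3 Estimation of the covariance structure

### 3.1 Difference-based removal of the mean

Group the subjects into couples, and mark the second subject of a couple by a prime. For a kernel $\phi$ put

$$
S(\phi)=Y_1\{Y_2\,\phi(T_1,T_2)-Y_2'\,\phi(T_1,T_2')\}.
$$

The pairs $(T_1,T_2)$ and $(T_1,T_2')$ have the same law, so the terms involving $m$ cancel in expectation. With $g=vf$,

$$
ES(\phi)=\langle\phi,(g\otimes g)r\rangle,\qquad ES(\phi)^2\le C\|\phi\|^2. \tag{4}
$$

The one remaining nuisance function $g$ belongs to $\mathcal G=\{g\text{ Borel}: M^{-2}\le g\le M^2\}$.

### 3.2 A test between two patterns

Let $r_0,r_1\in\mathcal K$ and $\delta=\|r_0^\circ-r_1^\circ\|$. On $\{w>0\}$ let $\lambda=\log(r_0^\circ/r_1^\circ)$, and write $\|\lambda\|_w^2=\iint w\lambda^2$. Define

$$
\psi_1=w\lambda/\|\lambda\|_w,\qquad \psi_2=(r_0^\circ-r_1^\circ)/\delta,
$$

each taken to be zero if its denominator vanishes. Let $\Phi=\Phi(r_0,r_1)$ consist of $\psi_1$, $\psi_2$ and all kernels

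$$
\phi(s,t)=w(s,t)\,\frac{\chi[u](s)}{(wr_1)[h](s)},\qquad \chi\in\{wr_1,\ \psi_1r_1,\ \psi_2r_1\},\quad\|u\|\le1,\quad h\in\mathcal G. \tag{5}
$$

The denominators lie in $[M^{-3},M^3]$. To see their purpose, note that the margin $\int w(s,t)h(s)h(t)r_1(s,t)\,dt$ equals $h(s)\,(wr_1)[h](s)$. Dividing by the second factor gives access to linear functionals of $h$ itself.

For a batch of couples, let $\bar S$ be the average of $S$ and put

$$
D(g')=\sup_{\phi\in\Phi}\big|\bar S(\phi)-\langle\phi,(g'\otimes g')r_0\rangle\big|,\qquad g'\in\mathcal G. \tag{6}
$$

Suppose that $\delta>0$, and let $c_0,C_0$ be the constants of Lemmas 1 and 2. Form as many disjoint batches of $\lceil\{16C_0/(c_0\delta)\}^2\rceil$ couples as possible. A batch votes for $r_0$ if $\inf_{g'}D(g')<c_0\delta/2$, and for $r_1$ otherwise. The pattern with more votes *beats* the other, and ties go to $r_0$.

### 3.3 Estimation of the correlation pattern

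The input is the risk function $e:\mathcal R\to[0,\infty]$ of a benchmark estimator that we wish to match. Let $c_*$ and $c_1$ be the constants of Theorem 1 and Lemma 3. Put

$$
\nu=c_*n,\qquad A=4+4/c_1,\qquad \epsilon_k=2^k\nu^{-1/2},\qquad \mathcal R_k=\{r\in\mathcal R:\min(e(r),4M^2)\le\epsilon_k^2\}.
$$

Let $k^*$ be the first integer $k\ge0$ with $\epsilon_k\ge2M$. We consider those $k\in\{0,\dots,k^*\}$ for which $\mathcal R_k$ is nonempty.

Choose a maximal subset $\mathcal N_k\subset\mathcal R_k$ whose points are more than $4\epsilon_k$ apart. It will be shown to be finite. Run one test for each unordered pair of its points. For $p\in\mathcal N_k$, let $d_k(p)$ be the largest distance from $p$ to a point that beats it, or zero if there is none. Let $\hat r_k$ minimize $d_k$. The final estimator is $\hat r=\hat r_{\hat k}$, where

$$
\hat k=\min\{k:\ \|\hat r_k-\hat r_l\|\le2A\epsilon_l\ \text{ for all }k\le l\le k^*\}.
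$$

### 3.4 Estimation of the level and the scale function

For these targets let $n\ge12$, and split the couples into three groups of $\lfloor n/6\rfloor$ each. Compute $\hat r$ from the first group. On the second, use (6) with $r_0=r_1=\hat r$, and choose $\hat g\in\mathcal G$ with $D(\hat g)\le\inf D+n^{-1/2}$. The function $\hat g$ need not be close to $g$. However, $\hat b=(w\hat r)[\hat g]$ will be close to $b=(wr)[g]$.

For couple $i$ in the third group, let $(t_i,y_i)$ be the visit $(T_1,Y_1)$ of its first subject, and put $V_i=S_i(w)/\hat b(t_i)$. Conditionally on the first two groups, (2) gives

$$
E(V_i\mid t_i)=v(t_i)\,b(t_i)/\hat b(t_i),\qquad E(V_i^2\mid t_i)\le C. \tag{7}
$$

So $V_i$ is an approximately unbiased observation of $v(t_i)$, whatever the mean function is.

To estimate $\gamma$, divide $[0,1]$ into $H=\lceil n^{2/(4\kappa+1)}\rceil$ equal cells. Let $K_H(s,t)$ equal $H$ if $s$ and $t$ share a cell, and zero otherwise. Let $U_1$ and $U_2$ be the averages over $i\ne j$ of

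$$
K_H(t_i,t_j)V_iV_j\qquad\text{and}\qquad \tfrac12K_H(t_i,t_j)(y_i-y_j)^2 .
$$

Take $\hat\gamma=U_1/\max(U_2,M^{-4})$, truncated to $[0,M^4]$.

To estimate a scale function of Hölder order $\beta$, use $\lceil n^{1/(2\beta+1)}\rceil$ equal cells instead. In each cell, regress $V_i$ on the polynomials of degree less than $\beta$, in a basis that is orthonormal for the uniform distribution on the cell. Divide the normal equations by the group size times the cell length, and truncate the eigenvalues of the Gram matrix to $[1/M,M]$ before solving. The fit, truncated to $[1/M,M]$, is $\hat v$.

## 4 Sampling properties

### 4.1 Oracle property and minimax rates

We write KL for the Kullback–Leibler divergence.

**Theorem 1 (Oracle property).** *Let $\mathcal R\subset\mathcal K$ satisfy Condition [I]. There are constants $c_*,C>0$, depending only on $M,q,\Lambda$, with the following property. Let $\{Q_r:r\in\mathcal R\}$ be any statistical experiment such that*

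$$
\mathrm{KL}(Q_r,Q_{r'})\le c_*n\|r-r'\|^2\qquad(r,r'\in\mathcal R), \tag{8}
$$

*and let $\tilde r$ be any estimator in that experiment, with risk $e(r)=E_{Q_r}\|\tilde r-r\|^2$. Then the estimator of Section 3.3 satisfies*

$$
E\|\hat r-r\|^2\le C\{e(r)+n^{-1}\}
$$

*for every $r\in\mathcal R$ and every distribution with pattern $r$ that satisfies Conditions (i)–(iii).*

**Remark 1.** The main example of (8) is the following oracle. It observes $n'$ Gaussian subjects, each at $J$ independent times with density $f$, and it knows $m,\sigma,v$ and $f$. Suppose that its covariance matrices have eigenvalues at least $1/M$, in the spirit of the spectrum condition (viii) of Fan and Wu (2008). By (12) below, its divergences are at most $n'J^2M^8\|r-r'\|^2/4$. Hence (8) holds once $n$ is a fixed multiple of $n'$.

The comparison in Theorem 1 is made at each $r$ separately. It therefore transfers adaptive rates and the benefits of order selection, as well as minimax rates. The benchmark may also be fitted under a wrong model, in which case $e(r)$ includes its approximation error.

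The next result recovers the remaining components. Condition (iv) states that the data follow (1) with $\rho=\gamma r$ and $\sigma\ge1/M$.

**Theorem 2 (Level and scale).** *Assume Conditions (i)–(iii), with $r$ in a family that satisfies [I]. Let $\hat r$ be an estimator from Theorem 1, computed on the first group, and put $e_n=E\|\hat r-r\|^2+n^{-1}$.*

*[a] Under Conditions (iv) and [L],*

$$
E(\hat\gamma-\gamma)^2+E\|\hat\gamma\hat r-\rho\|^2\le C\{e_n+n^{-8\kappa/(4\kappa+1)}\}.
$$

*[b] If $v$ has Hölder norm of order $\beta$ at most $M$, then, with no smoothness of $m$ or $f$,*

$$
E\|\hat v-v\|^2+E\|(\hat v\otimes\hat v)\hat r-(v\otimes v)r\|^2\le C\{e_n+n^{-2\beta/(2\beta+1)}\}.
$$

We now replace the parametric correlation family by a full stationary class. Let $\mathcal S_\alpha$ consist of the patterns $r(s,t)=\varrho(s-t)$ in $\mathcal R_{\rm st}$ for which $\varrho$ is positive definite on the real line and has Hölder norm of order $\alpha$ at most $M$ on $[-1,1]$. We do not require $\gamma\varrho(0)=1$, so a nugget effect, as in the ARMA(1,1) structure, is allowed.

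**Theorem 3 (Minimax rates).** *Let $\alpha,\beta>0$ and $0<\kappa\le1$. Suppose that each subject has a fixed number $J\ge2$ of visits, that Conditions (i)–(iii) hold, and that $r\in\mathcal S_\alpha$. As $n\to\infty$, the minimax risks under squared $L^2$ loss have the following exact orders.*

| | Target | Further assumptions | Minimax risk |
|---|---|---|---|
| [a] | pattern $r$ | none | $n^{-\frac{2\alpha+1}{2\alpha+2}}$ |
| [b] | correlation $\rho$ | (iv) and [L] | $n^{-\frac{2\alpha+1}{2\alpha+2}}+n^{-\frac{8\kappa}{4\kappa+1}}$ |
| [c] | covariance $(v\otimes v)r$ | $v$ has Hölder norm of order $\beta$ at most $M$ | $n^{-\frac{2\alpha+1}{2\alpha+2}}+n^{-\frac{2\beta}{2\beta+1}}$ |

*In [a], one estimator attains the rate for all $\alpha>0$. All the lower bounds hold for Gaussian data with independent uniform visit times. The one in [a] holds even if $m,\sigma,v$ and $f$ are known.*

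**Remark 2.** The rate in [a] is the ordinary one-dimensional rate for smoothness $\alpha+1/2$. For example, it is $n^{-5/6}$ rather than $n^{-4/5}$ at $\alpha=2$, and it is faster than $n^{-1/2}$ for every $\alpha>0$. The gain occurs because positive definiteness turns Hölder smoothness into an $\ell^1$ bound on Fourier coefficients. The benefit of such bounds is known from Barron (1993) and Donoho and Johnstone (1998).

By [b], roughness of the mean and variance costs nothing in rate exactly when $\kappa\ge(2\alpha+1)/(8\alpha+12)$. This threshold is always below $1/4$. By [c], with $\beta=2$ and $\alpha\ge3/2$, the covariance is estimable at the rate $n^{-4/5}$ with no parametric model for the correlation and no smoothness of the mean.

### 4.2 Verification of identifiability and necessity of the design condition

**Proposition 1.** *The family $\mathcal R_{\rm st}$ satisfies Condition [I], with $\Lambda$ depending only on $M$ and $q$.*

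Any stationary correlation with a positive limit at lag zero belongs, after normalization, to $\mathcal R_{\rm st}$ for some $M$ and $q$. This covers the nontrivial AR(1), ARMA(1,1) and CARMA structures, random intercepts, and their convex combinations.

**Proposition 2.** *Let $J=2$. Replace Condition (i) by the assumption that $(T_1,T_2)$ has uniform marginals and a symmetric density with values in $[1/2,3/2]$. Then, for every $n$, every estimator of $r\in\mathcal R_{\rm st}$ has maximal squared $L^2$ risk at least $1/32$. This holds even if $v=1$ and $r$ is known to be one of two infinitely differentiable positive definite patterns.*

## Appendix

The conditions on the distribution of a subject are as follows.

(i) The times $T_1,T_2$ are independent with a common density $f$, and $1/M\le f\le M$.

(ii) For $j=1,2$, $E(Y_j\mid T_1,T_2)=m(T_j)$ and $E(Y_j^4\mid T_1,T_2)\le M$.

(iii) The conditional covariance is given by (2), with $1/M\le v\le M$ and $r\in\mathcal K$.

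(iv) For $j=1,2$, $\operatorname{Var}(Y_j\mid T_1,T_2)=\sigma^2(T_j)$, where $\sigma\ge1/M$ and $v^2=\gamma\sigma^2$ for a constant $\gamma$.

**Remark 3.** Suppose that the mean and standard deviation also depend on covariates $x_j$, where the pairs $(T_j,x_j)$ are i.i.d. over visits and independent of the standardized error process. Then (2) still holds, with the mean and scale replaced by their conditional expectations given the time. Covariates that persist within a subject are not covered.

For fixed $r_0,r_1$, the kernels $\chi$ in (5) are bounded. The quantities in (6) are therefore $L^2$-continuous in $u$, $h$ and $g'$. All suprema, infima and selections may thus be taken over countable dense sets, which settles measurability. Fano's inequality, Assouad's lemma and the two-hypothesis bound are used in their standard forms (Tsybakov, 2009).

We need three lemmas to prove Theorem 1.

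**Lemma 1.** *Let $r_0,r_1\in\mathcal K$ and $g_0,g_1\in\mathcal G$. Put $K_j=(g_j\otimes g_j)r_j$, $b_j=(wr_j)[g_j]$ and*

$$
\eta=\sup_{\phi\in\Phi(r_0,r_1)}|\langle\phi,K_0-K_1\rangle|.
$$

*Then $\eta\ge c_0\|r_0^\circ-r_1^\circ\|$, where $c_0>0$ depends only on $M$ and $q$. If $r_0=r_1$, then $\|b_0-b_1\|\le C\eta$.*

*Proof.* The margins $G_j(s)=\int w(s,t)K_j(s,t)\,dt$ equal $g_jb_j$. Introduce

$$
\tilde g=g_0b_0/b_1,\qquad \tilde K=(\tilde g\otimes\tilde g)r_1,\qquad \tilde G(s)=\int w(s,t)\tilde K(s,t)\,dt .
$$

Then $c\le\tilde g\le C$ and $\tilde g-g_1=(G_0-G_1)/b_1$. For the kernel (5) with $h=g_1$, the symmetry of $\chi$ gives

$$
\langle\phi,K_0-K_1\rangle=\langle\chi[u],\tilde g-g_1\rangle=\langle u,\chi[\tilde g-g_1]\rangle .
$$

Taking the supremum over $u$, we obtain $\|\chi[\tilde g-g_1]\|\le\eta$ for each of the three kernels $\chi$.

Since $G_0=\tilde gb_1$, we have $\tilde G-G_0=\tilde g\cdot(wr_1)[\tilde g-g_1]$. By symmetry,

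$$
\langle\psi_l,\tilde K-K_1\rangle=\langle\tilde g+g_1,(\psi_lr_1)[\tilde g-g_1]\rangle,\qquad l=1,2.
$$

As $\psi_l\in\Phi$, these two identities yield

$$
\|G_0-\tilde G\|\le C\eta,\qquad|\langle\psi_l,K_0-\tilde K\rangle|\le C\eta\quad(l=1,2). \tag{9}
$$

Thus the margins of $K_0$ and $\tilde K$ are close in $L^2$, although those of $K_0$ and $K_1$ need not be.

Write $K_0=(h_0\otimes h_0)r_0^\circ$ and $\tilde K=(\tilde h\otimes\tilde h)r_1^\circ$, where $h_0=g_0e^{a_{r_0}}$ and $\tilde h=\tilde ge^{a_{r_1}}$ take values in $[c,C]$. Put $\zeta=\log(h_0/\tilde h)$. On $\{w>0\}$,

$$
L(s,t):=\log\frac{K_0(s,t)}{\tilde K(s,t)}=\zeta(s)+\zeta(t)+\lambda(s,t).
$$

By (3), $\int w(s,t)\lambda(s,t)\,dt=0$. Also $\langle w,\zeta\otimes\zeta\rangle\ge0$, since it is a sum of squares. Hence

$$
\|L\|_w^2\ge2\|\zeta\|^2+\|\lambda\|_w^2 .
$$

Both $K_0$ and $\tilde K$ are at least $c$ on $\{w>0\}$, so $(K_0-\tilde K)L\ge cL^2$ there. By (9),

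$$
c\|L\|_w^2\le\iint w(K_0-\tilde K)L=2\langle\zeta,G_0-\tilde G\rangle+\|\lambda\|_w\langle\psi_1,K_0-\tilde K\rangle\le C\eta\|L\|_w .
$$

It follows that $\|\zeta\|\le C\eta$. If $r_0=r_1$, then $\zeta=\log(b_1/b_0)$, and the second assertion follows.

For the first assertion we may assume $\delta>0$. Then

$$
\langle\psi_2,K_0-\tilde K\rangle=\langle\psi_2,(h_0\otimes h_0)(r_0^\circ-r_1^\circ)\rangle+\langle\psi_2,(h_0\otimes h_0-\tilde h\otimes\tilde h)r_1^\circ\rangle\ge c\delta-C\|\zeta\| .
$$

Together with (9), this gives $\delta\le C\eta$. ∎

**Lemma 2.** *Assume Conditions (i)–(iii), and let $r_0,r_1\in\mathcal K$. For a batch of $N$ couples put $Z=\sup_{\phi\in\Phi}|\bar S(\phi)-ES(\phi)|$. There is a constant $C_0$, depending only on $M$ and $q$, such that $\sup_{\phi\in\Phi}\|\phi\|\le C_0$ and $EZ\le C_0N^{-1/2}$. If $r_0=r_1$, then also $EZ^2\le C/N$.*

*Proof.* We have $\|\psi_1\|\le\sqrt q$ and $\|\psi_2\|\le1$. Hence $\|\chi\|\le M\sqrt q$ in (5), and the bound on $\|\phi\|$ follows. The contributions of $\psi_1$ and $\psi_2$ to $Z$ are controlled by (4).

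Fix one of the three kernels $\chi$. Let $t_i$ be the time $T_1$ in couple $i$, and put

$$
X_i=S_i(w),\qquad \chi_i=\chi(t_i,\cdot),\qquad B_i=(wr_1)(t_i,\cdot).
$$

Then $E(X_i^2\mid t_i)\le C$ and $\|B_i\|\le C$. For the kernel (5),

$$
S_i(\phi)=F_i(u,h):=X_i\frac{\langle\chi_i,u\rangle}{\langle B_i,h\rangle}.
$$

The denominator is at least $M^{-3}$, so

$$
|F_i(u,h)-F_i(u',h')|\le C|X_i|\big\{|\langle\chi_i,u-u'\rangle|+\|\chi_i\|\,|\langle B_i,h-h'\rangle|\big\}. \tag{10}
$$

We use the following contraction inequality of Maurer (2016). Suppose that real functions $F_i$ and $\mathbb R^2$-valued functions $A_i$ on a countable set satisfy $|F_i(x)-F_i(x')|\le|A_i(x)-A_i(x')|$. Then, for independent random signs $\xi_i,\xi_{i1},\xi_{i2}$,

$$
E\sup_x\sum_i\xi_iF_i(x)\le\sqrt2\,E\sup_x\sum_i\{\xi_{i1}A_{i1}(x)+\xi_{i2}A_{i2}(x)\}.
$$

Our class is closed under $u\mapsto-u$, so the absolute value in $Z$ can be omitted. Symmetrize, and apply the inequality conditionally on the data, using (10). Since $\|u\|\le1$ and $\|h\|\le M^2$, the contribution of $\chi$ to $EZ$ is at most

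$$
\frac CN\Big\{E\Big\|\sum_i\xi_{i1}|X_i|\chi_i\Big\|+E\Big\|\sum_i\xi_{i2}|X_i|\,\|\chi_i\|B_i\Big\|\Big\}\le\frac C{\sqrt N}\big\{E(X_1^2\|\chi_1\|^2)\big\}^{1/2}\le\frac{C\|\chi\|}{\sqrt N}.
$$

If $r_0=r_1$, the only nonzero $\chi$ is $wr_1$, and $|S_i(\phi)|\le C|X_i|$ for all $\phi\in\Phi$. Replacing couple $i$ by an independent copy then changes $Z$ by at most $C(|X_i|+|X_i'|)/N$. The Efron–Stein inequality gives $\operatorname{Var}Z\le C/N$. ∎

**Lemma 3.** *Let $\mathcal R$ satisfy [I]. There are constants $0<c_1\le1$ and $c_2>0$ with the following property. Let $r_0,r_1\in\mathcal R$ be distinct, let Conditions (i)–(iii) hold, and suppose that $\|r-r_j\|\le c_1\|r_0-r_1\|$ for $j=0$ or $j=1$. Then $r_j$ is beaten with probability at most $2\exp(-c_2n\|r_0-r_1\|^2)$.*

*Proof.* By [I], $\delta\ge\|r_0-r_1\|/\Lambda$. Take $c_1=\min\{1,c_0/(4C_0M^4\Lambda)\}$. Then, for $g=vf$ and all $\phi\in\Phi$,

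$$
|\langle\phi,(g\otimes g)(r-r_j)\rangle|\le c_0\delta/4 .
$$

By Lemma 2 and the choice of batch size, $Z<c_0\delta/4$ with probability at least $3/4$. On this event,

$$
\sup_{\phi\in\Phi}|\bar S(\phi)-\langle\phi,(g\otimes g)r_j\rangle|<c_0\delta/2 .
$$

If $j=0$, the batch then votes for $r_0$. If $j=1$, Lemma 1 shows that $D(g')>c_0\delta/2$ for every $g'\in\mathcal G$, and the batch votes for $r_1$.

Since $\delta\le2M^4$, the batch size is at most $C/\delta^2$. The number $B$ of batches is therefore at least $cn\delta^2-1$. By Hoeffding's inequality, at least half of them vote wrongly with probability at most $e^{-B/8}$. ∎

**Proof of Theorem 1.** Take $c_*=c_2/25$. Truncating the values of $\tilde r$ to $[-M,M]$, we may assume that its risk is at most $\min(e(r),4M^2)$.

We first show that the existence of $\tilde r$ forces the sets $\mathcal N_k$ to be small. Let $\mathcal F\subset\mathcal R_k$ be a finite set that lies in a ball of radius $x$ and whose points are more than $4\epsilon_k$ apart. Under $Q_r$ with $r\in\mathcal F$, the point of $\mathcal F$ nearest to $\tilde r$ is $r$ unless $\|\tilde r-r\|>2\epsilon_k$. This exception has probability at most $1/4$. Fano's inequality and (8) give $\frac34\log|\mathcal F|\le4\nu x^2+\log2$, and hence

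$$
\log|\mathcal F|\le6\nu x^2+1. \tag{11}
$$

As $\mathcal R$ is bounded, the sets $\mathcal N_k$ exist and are finite.

Now let the true pattern $r$ belong to $\mathcal R_k$. By maximality there is a point $p\in\mathcal N_k$ with $\|p-r\|\le4\epsilon_k$. If $\hat r_k\ne p$, one of the two beats the other. Thus in all cases

$$
\|\hat r_k-p\|\le\max\{d_k(\hat r_k),d_k(p)\}=d_k(p).
$$

Put $x=4\epsilon_k/c_1$. Lemma 3 applies to the test between $p$ and any point at distance more than $x$ from it. Group these points into the shells $2^jx<\|p'-p\|\le2^{j+1}x$. Using (11) and $c_2n=25\nu$,

$$
P\{d_k(p)>x\}\le\sum_{j\ge0}2\exp\{24\cdot4^j\nu x^2+1-25\cdot4^j\nu x^2\}.
$$

Since $\nu x^2\ge4^k$, we conclude that

$$
P\{\|\hat r_k-r\|>A\epsilon_k\}\le C\exp(-4^k)\qquad\text{whenever }r\in\mathcal R_k .
$$

Let $k_r$ be the smallest $k$ with $r\in\mathcal R_k$, so that $\epsilon_{k_r}^2\le4e(r)+1/\nu$. Let $k'$ be the smallest $k\ge k_r$ such that $\|\hat r_l-r\|\le A\epsilon_l$ for all $k\le l\le k^*$. It exists because $\epsilon_{k^*}\ge2M$. The definition of $\hat k$ gives $\hat k\le k'$ and $\|\hat r-r\|\le3A\epsilon_{k'}$.

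For $k\ge k_r$, the event $k'=k+1$ implies $\|\hat r_k-r\|>A\epsilon_k$. Therefore

$$
E\|\hat r-r\|^2\le9A^2\Big\{\epsilon_{k_r}^2+\frac C\nu\sum_{k\ge0}4^{k+1}e^{-4^k}\Big\}\le C\{e(r)+n^{-1}\}.\qquad∎
$$

**Proof of Theorem 2.** Condition on $\hat r$, which takes finitely many values. Let $Z$ be as in Lemma 2 for the second group. The true $g=vf$ satisfies $D(g)\le Z+C\|\hat r-r\|$. By the choice of $\hat g$,

$$
\sup_{\phi\in\Phi}|\langle\phi,(g\otimes g-\hat g\otimes\hat g)\hat r\rangle|\le2Z+C\|\hat r-r\|+n^{-1/2}.
$$

By the second assertion of Lemma 1, $\|\hat b-(w\hat r)[g]\|$ is at most a constant times the right side. Also $\|(w\hat r)[g]-b\|\le C\|\hat r-r\|$. Lemma 2 now gives

$$
E\|\hat b-b\|^2\le Ce_n .
$$

Both $b$ and $\hat b$ take values in $[M^{-3},M^3]$. In the rest of the proof we condition on the first two groups, and take expectations at the end.

[a] Put $W=\langle K_H,(\sigma f)\otimes(\sigma f)\rangle$. Since $\int K_H(s,t)\,dt=1$, we have $W\ge M^{-4}$. By (7) and the identity $v\otimes v=\gamma\,\sigma\otimes\sigma$,

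$$
|EU_1-\gamma W|\le C\|\hat b-b\|.
$$

Given $t_i=s$ and $t_j=t$, the expectation of $(y_i-y_j)^2/2$ is

$$
\sigma(s)\sigma(t)+\tfrac12\{\sigma(s)-\sigma(t)\}^2+\tfrac12\{m(s)-m(t)\}^2 .
$$

Hence $|EU_2-W|\le CH^{-2\kappa}$ by [L].

The kernels of both $U$-statistics have second moments at most $CH$. Their conditional expectations given one couple have second moments at most $C$. Both variances are therefore at most $C(n^{-1}+Hn^{-2})$. Since $0<\gamma\le M^4$,

$$
|\hat\gamma-\gamma|\le C(|U_1-\gamma W|+|U_2-W|).
$$

The choice of $H$ gives the bound for $\hat\gamma$. The bound for $\hat\gamma\hat r$ follows because all factors are bounded.

[b] Let $H$ now be the number of regression cells. In each cell, the normalized Gram matrix $\hat\Gamma$ and right side $\hat z$ estimate their means $\Gamma$ and $z$ with mean squared error at most $CH/n$. Here $|z|\le C$, and the eigenvalues of $\Gamma$ lie in $[1/M,M]$.

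Truncation of eigenvalues is the Frobenius projection onto a convex set that contains $\Gamma$, so it does not increase the error. For the truncated matrix $\check\Gamma$,

$$
\check\Gamma^{-1}\hat z-\Gamma^{-1}z=\check\Gamma^{-1}(\hat z-z)+\check\Gamma^{-1}(\Gamma-\check\Gamma)\Gamma^{-1}z .
$$

Thus the untruncated fit has expected squared distance at most $CH/n$ from the $L^2(f)$ projection of $vb/\hat b$ onto the piecewise polynomials. By Taylor's theorem, that projection is within $C(H^{-\beta}+\|\hat b-b\|)$ of $v$. This proves the bound for $\hat v$. The covariance bound again follows from boundedness. ∎

For Remark 1 and the lower bounds, we record that if $\Sigma_0,\Sigma_1\succeq\tau I$, then

$$
\mathrm{KL}\{N(0,\Sigma_1),N(0,\Sigma_0)\}\le\frac{\|\Sigma_1-\Sigma_0\|_F^2}{4\tau^2}. \tag{12}
$$

Indeed, the left side is the remainder after the linear term in the Taylor expansion of $-\frac12\log\det$ at $\Sigma_0$. The second derivative along the segment to $\Sigma_1$ is at most $\|\Sigma_1-\Sigma_0\|_F^2/(2\tau^2)$.

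**Proof of Theorem 3.** *Upper bounds.* By Theorem 2 it suffices to treat [a]. We apply Theorem 1 to $\mathcal R_{\rm st}$, as Proposition 1 permits. The benchmark is the Gaussian white noise model on $[0,1]^2$ with signal $r$ and noise level $\nu^{-1/2}$. It satisfies (8).

In that model, Birgé and Massart (2001) prove the following. Given countably many finite-dimensional linear spaces $V_I$ and weights with $\sum_Ie^{-\Delta_I}\le1$, there is an estimator whose risk at every $r$ is at most an absolute constant times

$$
\inf_I\Big\{\operatorname{dist}^2(r,V_I)+\frac{\dim V_I+\Delta_I+1}\nu\Big\}. \tag{13}
$$

For a nonempty set $I=\{k_1<\dots<k_d\}$ of nonnegative integers, let $V_I$ be spanned by the kernels $\cos\{k(s-t)\}$ with $k\in I$. With $k_0=-1$, put

$$
\Delta_I=\sum_{i=1}^d\{2+2\log(k_i-k_{i-1})\}.
$$

Then $\sum_Ie^{-\Delta_I}=\sum_{d\ge1}(e^{-2}\pi^2/6)^d<1$ and $\dim V_I\le\Delta_I$. This collection does not depend on $\alpha$.

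Let $r\in\mathcal S_\alpha$. By Bochner's theorem, $\varrho(u)=\int e^{i\omega u}F(d\omega)$ for a symmetric nonnegative measure $F$ of mass at most $M$. Put $p=\lceil\alpha\rceil$. A central difference of order $2p$ annihilates the Taylor polynomial of $\varrho$ of degree $p-1$. So, for $0<h\le1/p$,

$$
\int\{2\sin(\omega h/2)\}^{2p}F(d\omega)=\sum_{j=-p}^p(-1)^j\binom{2p}{p+j}\varrho(jh)\le Ch^\alpha .
$$

Average this over $0<h<1/x$, where $x\ge p$. The averaged integrand is at least $c$ when $|\omega|>x$, and hence $F(|\omega|>x)\le Cx^{-\alpha}$. After enlarging $C$, this holds for all $x>0$.

Multiply $\varrho$ by a fixed smooth even function that equals one on $[-1,1]$ and is supported in $(-\pi,\pi)$. Expand the product on $[-\pi,\pi]$ as $\sum_{k\ge0}\theta_k\cos(ku)$. The Fourier transform of the cutoff decays rapidly, so

$$
|\theta_k|\le C\int(1+|k-\omega|)^{-\alpha-2}F(d\omega).
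$$

Splitting the integral at $|\omega|=x/2$ gives $\sum_{k>x}|\theta_k|\le Cx^{-\alpha}$ for $x\ge1$.

We select coefficients in the manner of Birgé and Massart (2000). Fix an integer $N\ge1$. Let $I$ contain $0,\dots,N$ and, from each block $2^lN<k\le2^{l+1}N$ with $l\ge0$, the indices of the $d_l=\lfloor N2^{-\alpha l}\rfloor$ coefficients that are largest in absolute value. Each omitted coefficient is at most the $\ell^1$ norm of its block divided by $d_l+1$. Hence

$$
\operatorname{dist}^2(r,V_I)\le C\sum_{l\ge0}\frac{(2^lN)^{-2\alpha}}{d_l+1}\le CN^{-2\alpha-1}.
$$

The gaps $k_i-k_{i-1}$ that end in block $l$ sum to at most $2^{l+1}N$. The logarithm is concave, and $x\log(eB/x)$ increases on $(0,B]$. Therefore

$$
\Delta_I\le2(N+1)+2\sum_{l:\,d_l>0}d_l\log\frac{e2^{l+1}N}{d_l}\le CN\Big\{1+\sum_{l\ge0}(l+1)2^{-\alpha l}\Big\}\le CN .
$$

With $N=\lceil n^{1/(2\alpha+2)}\rceil$, the quantity (13) is at most $Cn^{-(2\alpha+1)/(2\alpha+2)}$. Theorem 1 completes the upper bounds.

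*Lower bound involving $\alpha$.* From now on the visit times are independent and uniform. With the same $N$ and $a=cN^{-\alpha-1}$, put

$$
r_\xi(s,t)=1+a\sum_{k=N+1}^{2N}\xi_k\cos\{2\pi qk(s-t)\},\qquad\xi\in\{0,1\}^N .
$$

These kernels are positive definite and satisfy $\langle w,r_\xi\rangle=1$. For $j\le\lceil\alpha\rceil$, the $j$th derivative of $r_\xi-1$ with respect to the lag is at most $CaN^{j+1}$. For small $c$ it follows that $r_\xi\in\mathcal S_\alpha$ and $|r_\xi-1|\le1/2$.

Let each subject be centered Gaussian, with variances $3$ and covariances $r_\xi(T_j,T_k)$. Thus $m=0$, $v=1$ and $\gamma=1/3$, and the covariance matrices are at least $I$. By (12), changing one coordinate of $\xi$ gives a divergence of at most $nJ^2a^2/4$, which is at most $1/2$ for small $c$.

The cosines are orthogonal with squared norm $1/2$. Assouad's lemma therefore gives a lower bound of order $Na^2\asymp n^{-(2\alpha+1)/(2\alpha+2)}$. It applies to all three targets.

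*Lower bound involving $\kappa$.* It suffices to consider $\kappa<1/4$, since otherwise this term is at most $1/n$. We adapt the moment matching argument of Wang et al. (2008) and Shen et al. (2020).

Choose an integer $p$ with $\kappa(p+1)>1$. By Gaussian quadrature there is a finitely supported law $\mu$ with the same first $p$ moments as $N(0,1)$. Put $H=\lceil n^{2/(4\kappa+1)}\rceil\ge n$, $\epsilon=cH^{-\kappa}$ and

$$
\varphi_k(t)=\cos\{\pi(Ht-k)/2\}\,1\{|Ht-k|\le1\},\qquad k=0,\dots,H .
$$

Then $\sum_k\varphi_k^2=1$ on $[0,1]$. Let $Z_i$ and $e_{ij}$ be independent standard normal variables, and consider the hypotheses

$$
H_0:\ Y_{ij}=Z_i+(1+\epsilon^2)^{1/2}e_{ij},\qquad H_1:\ Y_{ij}=\epsilon\sum_k\xi_k\varphi_k(T_{ij})+Z_i+e_{ij}.
$$

Under $H_1$, give the $\xi_k$ independent priors $\mu$. Each resulting mean function is bounded by $C\epsilon$ and has Lipschitz constant at most $C\epsilon H$. So (ii) and [L] hold for small $c$. Under both hypotheses $r=v=1$. The correlation is $1/(2+\epsilon^2)$ under $H_0$ and $1/2$ under $H_1$.

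Suppose for the moment that the $\xi_k$ are standard normal. Given the times, the two laws are then centered Gaussian, with covariance matrices that are at least $I$ and have the same diagonal. An off-diagonal entry differs by at most $\epsilon^2$, and only when its two times are within $2/H$ of each other. By (12), the divergence is at most $\epsilon^4(nJ)^2/H$. This is at most $1/8$ for small $c$, and the total variation distance is then at most $1/4$.

Now change the priors of the $\xi_k$ from $N(0,1)$ to $\mu$, one at a time, conditionally on the times. Let $n_k$ be the number of times in the support of $\varphi_k$, and put

$$
a_k=\epsilon\Big\{\sum_{i,j}\varphi_k^2(T_{ij})\Big\}^{1/2}\le\epsilon\, n_k^{1/2}.
$$

Convolution does not increase total variation distance, and the noise vector is rotation invariant. So the $k$th change moves the law of the data by at most the distance between the two laws of $a_k\xi_k+e_{11}$. Expand the normal density in $L^1$ to order $p$. The first $p$ moments agree, so this distance is at most $Ca_k^{p+1}$.

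The variable $n_k$ is binomial with mean at most $2J$, so its moments are bounded. The total expected change is therefore at most $CH\epsilon^{p+1}$, which tends to zero. Hence $H_0$ and the $\mu$-mixture under $H_1$ are eventually within total variation distance $1/2$. The two-hypothesis bound gives a risk of at least a constant times $\epsilon^4\asymp n^{-8\kappa/(4\kappa+1)}$.

*Lower bound involving $\beta$.* Let $\varphi\ne0$ be smooth, supported in $(0,1)$, with integral zero. With $H=\lceil n^{1/(2\beta+1)}\rceil$ and $\xi\in\{0,1\}^H$, put

$$
v_\xi(t)=1+cH^{-\beta}\sum_{k=0}^{H-1}\xi_k\varphi(Ht-k),\qquad Y_{ij}=v_\xi(T_{ij})(Z_i+\sqrt2\,e_{ij}).
$$

Here $r=1$. For small $c$, the assumptions of [c] hold and the covariance matrices are at least $I$. By (12), changing one coordinate of $\xi$ gives a divergence of at most $Cc^2nH^{-2\beta-1}\le1/2$. Assouad's lemma gives a lower bound of order $H^{-2\beta}$ for estimating $v_\xi$.

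Since $\int v_\xi=1$, integrating an estimator of $v_\xi\otimes v_\xi$ over one argument gives an estimator of $v_\xi$ with no larger loss. So the same lower bound holds for the covariance. ∎

**Proof of Proposition 1.** Let $r_0,r_1\in\mathcal R_{\rm st}$, let $\delta$ and $\lambda$ be as in Section 3.2, and put $\zeta=a_{r_0}-a_{r_1}$. The logarithm is Lipschitz on $[M^{-4},M^4]$, so $\|\lambda\|_w\le C\delta$. By stationarity, $\zeta$ has period $1/q$. On the first interval,

$$
\lambda(s,t)=\ell(t-s)-\zeta(s)-\zeta(t)
$$

for some function $\ell$. Rescale this interval to $[0,1]$. For $x,u,u'\ge0$ with $z=x+u+u'\le1$, the terms in $\ell$ cancel in the identity

$$
2\{\zeta(z)-\zeta(x)\}=\lambda(x,x+u)-\lambda(x+u',z)+\lambda(x,x+u')-\lambda(x+u,z).
$$

Squaring and integrating over $(x,u,u')$ gives

$$
\iint|z-x|\{\zeta(z)-\zeta(x)\}^2\,dx\,dz\le C\delta^2 .
$$

For any $x$ and $z$, the points $y$ at distance at least $1/8$ from both have measure at least $1/2$. Average the inequality

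$$
\{\zeta(z)-\zeta(x)\}^2\le2\{\zeta(z)-\zeta(y)\}^2+2\{\zeta(y)-\zeta(x)\}^2
$$

over these $y$, and then integrate over $x$ and $z$. This yields $\|\zeta-\bar\zeta\|\le C\delta$, where $\bar\zeta$ is the mean of $\zeta$. By periodicity, the bound holds on the whole time domain.

Since $r_j=(e^{a_{r_j}}\otimes e^{a_{r_j}})r_j^\circ$ and all factors are bounded, we obtain $\|r_0-e^{2\bar\zeta}r_1\|\le C\delta$. Taking the inner product with $w$ gives $|1-e^{2\bar\zeta}|\le C\delta$. Hence $\|r_0-r_1\|\le C\delta$. ∎

**Proof of Proposition 2.** Put $h(s,t)=\frac12\cos\{2\pi q(s-t)\}$. Divide $[0,1/(2q))$ into $H$ equal cells and give them independent random signs. Extend the resulting function periodically to obtain $m$.

Given $m$, let the times have density $1+m(s)m(t)h(s,t)$. Its marginals are uniform, because a shift of $t$ by $1/(2q)$ preserves $m$ and reverses the sign of $h$. Let $Y_j=m(T_j)+Z+e_j$, with $Z,e_1,e_2$ independent standard normal variables. The pattern is $r=1$.

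Define a second law $\bar P$ as follows. The times are independent and uniform. Given the times, two signs $(\xi_1,\xi_2)$ have probabilities $\{1+\xi_1\xi_2h(T_1,T_2)\}/4$, and $Y_j=\xi_j+Z+e_j$. This law has mean zero, $v=1$ and pattern $1+h\in\mathcal R_{\rm st}$.

Consider the event that the $2n$ times occupy distinct cells modulo the period. On this event, the density of the first sample, averaged over $m$, equals the density of $\bar P^n$. The event has $\bar P^n$-probability at least $1-2n^2/H$, so the two laws are within total variation distance $2n^2/H$. Every estimator therefore has maximal risk at least $(1-2n^2/H)\|h\|^2/4$. Let $H\to\infty$ and note that $\|h\|^2=1/8$. ∎
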